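# HYBRID RL FOR OPTIMAL DYNAMIC TREATMENT REGIMES: THE PRICE OF NOT KNOWING THE CONFOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observational records can speed up the online learning of a treatment regime, but the strength of their confounding cannot be read from the records. Existing guarantees for dynamic treatment regimes either take this strength as an input or assume the worst. We show that a learner can adapt to it. With $K$ stages, $d$ linear features and $T$ episodes, one algorithm has regret $\widetilde O(\sqrt T+\min\{dK\sqrt T,\,T\beta\})$, plus a remainder polylogarithmic in $T$. Here $\beta$ measures the confounding and sampling error actually present, and the algorithm is given no bound on it. The guarantee is therefore of order $d\sqrt T$ under arbitrary confounding, and its leading term is free of the dimension when the records are good. For fixed $K$, lower bounds show that each of the three terms is necessary. We also determine the trade-off between regret on unconfounded data and regret under arbitrary confounding: their product is of order $dKT$.

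## 1 INTRODUCTION

In a dynamic treatment regime (DTR), each treatment is chosen from the patient's whole history. When a regime is learned from clinical records together with new experiments, unrecorded factors may have influenced both the recorded treatments and the outcomes.

Anonymous (2027), henceforth [A], studies this problem with linear value functions. For unrestricted confounding, Theorem 1 of [A] gives regret
$$\widetilde O\Big(\sqrt{TK}+\min\Big\{d^{3/2}K\sqrt T,\ T\sum\nolimits_kW_k^{\rm off}\Big\}\Big),$$
where $W_k^{\rm off}$ are widths of causal bounds. These widths reflect the worst confounding compatible with the data, and the second branch is at least $T/2$ (Remark 1). The sharper Theorems 2 and 3 of [A] require the learner to be given a valid sensitivity parameter $\Gamma$.

We keep the setting of Theorem 1 of [A], in which nothing is known about the confounding. Our contributions are the following.

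(i) We replace the causal widths by the confounding actually present, and we reduce $d^{3/2}$ to $d$ (Theorem 1). The method can also be combined with any online algorithm while preserving its guarantee, up to logarithms and the remainder (Corollary 1).

(ii) If a sensitivity model holds with an unknown $\Gamma$, a confounder that persists through all stages costs $\widetilde O(TK\sqrt\gamma\log\Gamma)$, where $\gamma$ is the offline coverage coefficient (Corollary 2).

(iii) We prove lower bounds for the cost of adaptation and for the cost of confounding (Theorem 2).

**Table 1:** Regret without logarithms and lower-order terms, for returns in $[0,1]$ and $N$ offline trajectories. The quantities $c_{\rm off}$ and $d_{\rm on}$ describe a partition of the state-action space.

| Result | Prior knowledge of confounding | Regret |
|---|---|---|
| Zanette et al. (2020) | no offline data | $dK\sqrt T$ |
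| Agarwal et al. (2023), linear MDP | no offline data | $d\sqrt{KT}$ |
| Tan et al. (2024), linear MDP | $\Gamma=1$ | $c_{\rm off}T\sqrt{dK/N}+\sqrt{d_{\rm on}dKT}$ |
| [A], Theorem 1 | none | $\min\{d^{3/2}K\sqrt T,\ T\}$ |
| [A], Theorem 3, pooled branch | $\Gamma=1$ | $\sqrt{KT}+TKd\sqrt{\gamma/N}$ |
| **Corollary 2** | **none** | $\sqrt T+\min\{dK\sqrt T,\ TK\sqrt\gamma(\log\Gamma+\sqrt{d/N})\}$ |

### 1.1 Related Works

Besides [A], the closest work on DTRs is that of Zhang & Bareinboim (2019), who use tabular causal bounds. For multi-armed bandits, Cheung & Lyu (2024) show that biased offline data cannot be guaranteed to help without knowledge of the bias. Recent work treats biased data in tabular MDPs with a given bias bound (Wu et al., 2026), in linear contextual bandits with a given or learned bias certificate (Han et al., 2026), and in linear mixture MDPs (Zhang & Sinclair, 2026). We know of no earlier result that, without a bias bound, removes the dimension from the leading term on good data and retains the rate $d\sqrt T$ on all data.

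Our gain comes from the fact that checking predictions is cheaper than estimating them. A related gap between evaluation and learning appears in Kong et al. (2020). We borrow the following tools.

- The elimination scheme follows Jiang et al. (2017) and Du et al. (2021).
- Checking with a random accuracy is precision sampling (Andoni et al., 2011).
- The predictor is the Widrow–Hoff rule (Cesa-Bianchi et al., 1996).
- Information bounds on confounding appear in Jiang et al. (2023) and Jung & Kang (2026).
- The lower bounds adapt the trade-off argument of Lattimore (2015), the hypercube instances of Zhou et al. (2021), and the orthogonal steps of Abernethy et al. (2008).

The online rate $dK\sqrt T$ on its own is due to Zanette et al. (2020).

**Preliminaries.** Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines.

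## 2 PROBLEM FORMULATION

### 2.1 Dynamic Treatment Regimes

We use the model of [A]. States and actions are finite. Write $x_k=(\bar s_k,\bar a_{k-1})$ for the history before treatment $k$, and put $z_k=(x_k,a_k)$ and $x_{K+1}=(z_K,Y)$, where $Y\in[0,1]$.

Each episode has an independent hidden variable $U$, on which the initial state, all transitions and the outcome may depend. The offline data are $N$ independent trajectories from a behavior policy $\pi_{b,k}(a\mid x_k,U)$. We write $\mathbb E_b$ for the resulting expectation. The observational and interventional laws of $x_{k+1}$ given $z_k$ are $P_k^b$ and $P_k$.

Online policies do not see $U$. Let $J(\pi)=\mathbb E_\pi Y$ and $J^*=\max_\pi J(\pi)$. The regret is
$$R(T)=\sum_{t=1}^T\big[V_1^*(s_1^t)-V_1^{\pi_t}(s_1^t)\big].$$

### 2.2 Linear Value Function Approximation

The known features $\psi_k(z_k)\in\mathbb R^{d_k}$ have norm at most 1. Put $d=\max_kd_k$ and $D=\sum_kd_k\le dK$, and let
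$$\Theta_k=\{\theta:\|\theta\|\le\sqrt{d_k},\ \ 0\le\langle\psi_k(z),\theta\rangle\le1\text{ for all }z\},\qquad\Theta=\prod\nolimits_k\Theta_k.$$
For $f=(\theta_1,\dots,\theta_K)\in\Theta$, define $Q_k^f=\langle\psi_k,\theta_k\rangle$, $V_k^f(x)=\max_aQ_k^f(x,a)$ and $V_{K+1}^f=Y$. Let $\pi^f$ be the greedy policy.

**Assumption 1.** For every $f\in\Theta$ and $k\le K$, there is $\theta_k'\in\Theta_k$ with $P_kV_{k+1}^f=\langle\psi_k,\theta'_k\rangle$.

This follows from Assumption 1 of [A], which requires closure for a larger class of value functions. Write $e_k^f=\theta_k-\theta_k'$ and $e^f=(e_1^f,\dots,e_K^f)$. Backward induction gives $f^*\in\Theta$ with $Q^{f^*}=Q^*$, and we take $e^{f^*}=0$.

A *hypothesis* is a pair $h=(f,v)\in\mathcal H:=\Theta\times[0,1]$, where $v$ is a claimed optimal value. The true hypothesis is $h^*=(f^*,J^*)$. On a trajectory, define
$$G^f=\sum_{k=1}^K\big[V_k^f(x_k)-Q_k^f(z_k)\big]\in[0,K],\qquad\Phi=\frac1{\sqrt2}\Big(1,\frac{\psi_1(z_1)}{\sqrt K},\dots,\frac{\psi_K(z_K)}{\sqrt K}\Big).$$
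Then $\|\Phi\|\le1$. Let $g^f(\pi)=\mathbb E_\pi G^f$ and $\phi(\pi)=\mathbb E_\pi\Phi$. The hypothesis $h$ predicts the value $v-g^f(\pi)$ for $\pi$, with error
$$\mathcal E(h,\pi)=v-g^f(\pi)-J(\pi).$$

**Fact 1.** We have $\mathcal E(h,\pi)=\langle\phi(\pi),w^h\rangle$, where $w^h=\sqrt2\,(v-\mathbb EV_1^f(s_1),\sqrt Ke^f)$. Moreover $\|w^h\|^2\le10KD$, $w^{h^*}=0$ and $\mathcal E(h,\pi^f)=v-J(\pi^f)$.

Indeed, $\sum_k\mathbb E_\pi[Q_k^f(z_k)-V_{k+1}^f(x_{k+1})]$ equals $\sum_k\langle\mathbb E_\pi\psi_k,e_k^f\rangle$. It also telescopes to $\mathbb EV_1^f-g^f(\pi)-J(\pi)$. The remaining claims follow from $\|e^f\|^2\le4D$ and $g^f(\pi^f)=0$.

## 3 CAUSAL OFFLINE-ONLINE LEARNING UNDER UNKNOWN CONFOUNDING

### 3.1 Offline Estimate

We fit the records as though they were unconfounded. For $k=K,\dots,1$, let
$$\hat\theta_k\in\arg\min_{\theta\in\Theta_k}\sum_{l=1}^N\big(\langle\psi_k(z_k^l),\theta\rangle-V_{k+1}^{\hat f}(x_{k+1}^l)\big)^2,\qquad\hat f=(\hat\theta_1,\dots,\hat\theta_K).$$
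Set $\hat v=\frac1N\sum_lV_1^{\hat f}(s_1^l)$, $\hat\pi=\pi^{\hat f}$ and $\hat w=w^{(\hat f,\hat v)}$. The error vector $\hat w$ is unknown to the learner.

**Definition 1.** The coverage coefficient and the confounding information are
$$\gamma=\max_k\frac1{\lambda_{\min}(\mathbb E_b\psi_k\psi_k^\top)}\in[1,\infty],\qquad\mathcal I=\sum_{k=1}^K\mathbb E_b\log\frac{\pi_{b,k}(a_k\mid x_k,U)}{\pi_{b,k}(a_k\mid x_k)}.$$
With $\iota_N=\log(2DN/\delta)$, the offline error level is
$$\beta=\sqrt{K\gamma\,(\mathcal I+D\iota_N/N)}.$$

The coefficient $\gamma$ is $\gamma_{\rm off}$ in [A]. Unconfounded records have $\mathcal I=0$.

**Proposition 1.** Under Assumption 1, $\min\{1,\|\hat w\|\}\le C\beta$ with probability at least $1-\delta/2$.

The proof is in Appendix A.1.

### 3.2 Learning Algorithm and Theoretical Analysis

Optimistic elimination finds a near-optimal policy after trying about $D$ policies. Measuring all their values accurately enough is the expensive step. We instead predict these values from the offline fit and audit each prediction with a random accuracy. Most audits are coarse, but together they control the total squared error. If too many audits fail, we restart with more online measurement.

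Fix a power of two $\Delta\in[T^{-1/2},1]$ and a sufficiently large absolute constant $C_0$. Put $\iota=C_0\log(2DT/\delta)$. Let $n$ be the power of two in $[D\iota,2D\iota)$, and set
$$\alpha=\frac1{256\iota},\qquad\omega=\frac1{12}\sqrt{\frac\alpha n},\qquad M=\frac{8KD\iota}{\omega^2}.$$
We use two subroutines.

- $\mathrm{Measure}(\pi,\epsilon)$ plays $\pi$ for $\lceil\iota/(2\epsilon^2)\rceil$ episodes and returns the mean outcome.
- $\mathrm{Gauge}(\pi,v)$ tries $\epsilon=1,\frac12,\dots,\Delta$ in turn. It returns the first $\epsilon$ with $v-\mathrm{Measure}(\pi,\epsilon/4)\ge\epsilon$, and returns 0 if there is none.

---

**Algorithm 1: Optimistic Elimination with Audited Predictions**

For each *run* $\kappa=1,2,4,\dots,n$, set $\mathcal H_1=\mathcal H$, $w_1=0$ and $\eta=\kappa/(6n)$. For each *round* $i=1,\dots,n$:

1. Choose $h_i=(f_i,v_i)\in\mathcal H_i$ with the largest $v_i$. Set $\pi_i=\pi^{f_i}$ and $\Delta_i=\mathrm{Gauge}(\pi_i,v_i)$.
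2. If $\Delta_i=0$, *commit* for all remaining episodes. Play $\hat\pi$ if $\mathrm{Gauge}(\hat\pi,v_i)\le4\Delta$, and play $\pi_i$ otherwise.
3. Play $\pi_i$ for $\lceil M/\Delta_i\rceil$ episodes. Let $\hat g_i^f$ and $\hat\phi_i$ be the sample means of $G^f$ and $\Phi$.
4. Predict $p_i=\hat v-\hat g_i^{\hat f}-\langle\hat\phi_i,w_i\rangle$.
5. Draw $u_i$ uniformly from $(0,1)$. Put $q_i=\min\{n,1/u_i\}$, $r_i=\Delta_i\sqrt{\alpha/\max\{\kappa,q_i\}}$ and $\tilde J_i=\mathrm{Measure}(\pi_i,r_i)$.
6. *Flag* the round if $|p_i-\tilde J_i|>2\Delta_i\sqrt{\alpha/q_i}$. If $\kappa<n$ and this run has more than $2\iota$ flags, *abort* it and start the next run.
7. Let $y_i$ be the point of $[\tilde J_i-r_i,\tilde J_i+r_i]$ nearest to $p_i$. Update
$$w_{i+1}=w_i+\eta\frac{\Delta^2}{\Delta_i^2}(p_i-\tilde J_i)\hat\phi_i,\qquad\mathcal H_{i+1}=\Big\{(f,v)\in\mathcal H_i:\sum_{j\le i}\frac{(v-\hat g_j^f-y_j)^2}{\Delta_j^2}\le1\Big\}.$$

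Stop after $T$ episodes. If some $\mathcal H_i$ is empty, or a run ends without committing or aborting, play arbitrarily.

---

The algorithm does not use $\gamma$, $\mathcal I$ or $\beta$.

**Theorem 1.** Let Assumption 1 hold, with no restriction on the confounding. Fix $\delta\in(0,1)$ and a budget $\rho\in[D\sqrt T,T]$, and let $\Delta$ be the power of two in $[\rho/T,2\rho/T)$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$R(T)\le C\iota^5\Big(\frac{DT}\rho+\min\{\rho,\ T\beta\}+KD^3\Big).$$
In particular, $\rho=D\sqrt T$ gives
$$R(T)\le C\iota^5\Big(\sqrt T+\min\{dK\sqrt T,\ T\beta\}+d^3K^4\Big).\tag{1}$$

If $T<D^2$, then (1) holds for every algorithm.

**Corollary 1 (Any online algorithm).** Let Assumption 1 hold. Suppose some online algorithm has regret at most $\rho\in[\sqrt{DT},T]$ with probability at least $1-\delta$. Take $\Delta$ as above, and switch to that algorithm instead of starting a run with $\kappa>T\Delta^2/D$. With probability at least $1-2\delta$,
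$$R(T)\le C\iota^5\Big(\frac{DT}\rho+\min\Big\{\rho,\ \Big(1+\frac{D\sqrt T}\rho\Big)T\beta\Big\}+KD^3\Big).$$

For example, an online rate $d\sqrt{KT}$ gives the leading terms $\sqrt{KT}+\min\{d\sqrt{KT},\sqrt K\,T\beta\}$. Both results are proved in Appendix A.2.

**Remark 1.** At the population law, the terminal interval in equation (5) of [A] has length $1-P(z_K)/\zeta(x_K)$. The recursion for $\zeta$ there gives $\zeta(x_K)\ge P(x_K)$ by induction. On the good event of [A], it follows that $W_K^{\rm off}\ge1-\min_a\pi_{b,K}(a\mid x_K)\ge1/2$ whenever there are at least two terminal treatments. Theorem 1 of [A] is therefore no better in order than $\min\{d^{3/2}K\sqrt T,T\}$.

For $T\ge d^4K^6$, (1) improves on this by a factor of at least $\sqrt d$, up to logarithms. If $T\ge d^6K^8$ and $\beta\le T^{-1/2}$, the factor is $d^{3/2}K$. Our remainder exceeds $d^{3/2}K\sqrt T$ only when $T<d^3K^6$, and in that known range one can run the algorithm of [A].

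## 4 CAUSAL OFFLINE-ONLINE LEARNING UNDER BOUNDED CONFOUNDING

### 4.1 Sensitivity Model

**Assumption 2** (as in [A]). The propensities $\pi_{b,k}(a\mid x,u)$ are bounded away from 0 and 1. Their odds are within a factor $\Gamma$ of the odds of $\pi_{b,k}(a\mid x)$.

**Corollary 2.** Under Assumptions 1 and 2, $\mathcal I\le\frac K2\log^2\Gamma$. Hence, without knowing $\Gamma$, Algorithm 1 with $\rho=D\sqrt T$ has, with probability at least $1-\delta$,
$$R(T)\le C\iota^5\Big(\sqrt T+\min\Big\{dK\sqrt T,\ TK\sqrt\gamma\Big(\log\Gamma+\sqrt{d\iota_N/N}\Big)\Big\}+d^3K^4\Big).$$

At $\Gamma=1$, the offline term improves the pooled branch of Theorem 3 of [A] by $\sqrt d$, up to logarithms. The learner is not told that the data are unconfounded.

### 4.2 Lower Bounds

Fix $K\ge2$, $d\ge7$, $\gamma\ge24dK$ and $N,T\ge1$. Let $\mathfrak M(\Gamma)$ consist of the instances that satisfy Assumption 1 of [A] and Assumption 2, with dimensions at most $d$ and coverage coefficient at most $\gamma$. For a given algorithm, write $\mathfrak R(\Gamma)=\sup_{\mathfrak M(\Gamma)}\mathbb ER(T)$.

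**Theorem 2.** For every algorithm and every $\Gamma\ge1$:

(a) If $\mathfrak R(1)\le B$, then $\ \mathfrak R(\Gamma)\ge cT\min\{1,\ dK/B,\ \sqrt\gamma\log\Gamma\}$.

(b) $\mathfrak R(\Gamma)\ge c\min\big\{T,\ d\sqrt{KT},\ TK\sqrt\gamma\,(\log\Gamma+\sqrt{d/N})\big\}$.

The proofs for this section are in Appendix B.

**Remark 2.** By (a), an algorithm with expected regret at most $\rho<cT$ under all confounding has $\mathfrak R(1)\ge c\,dKT/\rho$, however large $N$ is. Thus the first term of Theorem 1 is optimal in $d$, $K$, $T$ and $\rho$, up to logarithms. A learner who knows that $\beta$ is small avoids this term by playing $\hat\pi$ throughout.

Part (b) applies even when $\Gamma$ is known. It matches the offline term of Corollary 2, including the factor $K$. Consequently, for fixed $K$ and $T\ge d^6K^8$, no algorithm with worst-case regret $\widetilde O(d\sqrt T)$ improves on Corollary 2 by more than logarithmic factors on any class $\mathfrak M(\Gamma)$.

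**Remark 3 (Scope).** The results are statistical, and we do not claim that step 1 runs in polynomial time. The gain from offline data needs $\gamma<\infty$, whereas Tan et al. (2024) allow partial coverage of unconfounded data. When $\Gamma$ is known, the tabular widths in Theorems 2 and 3 of [A] can be smaller than $\beta$. The term $dK\sqrt T$ in (1) is a factor $\sqrt K$ above (b), and (b) uses exponentially many actions. We do not claim that the remainder is optimal.

## A PROOF FOR SECTION 3

### A.1 Proof for the Offline Estimate

*Step 1. Total bias over all stages.* Replace each $\pi_{b,k}(a\mid x,U)$ by $\pi_{b,k}(a\mid x)$. The KL divergence of the original joint law of $U$ and the trajectory from the modified law is exactly $\mathcal I$.

After $U$ is marginalized out, the two laws have the same initial distribution and the same propensities. Their transition kernels are $P_k^b$ and $P_k$, respectively. Put $\tau_k(z)=\mathrm{TV}(P_k^b(\cdot\mid z),P_k(\cdot\mid z))$. Pinsker's inequality, the chain rule and data processing give
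$$2\sum_k\mathbb E_b\tau_k(z_k)^2\le\sum_k\mathbb E_b\,\mathrm{KL}\big(P_k^b(\cdot\mid z_k)\,\|\,P_k(\cdot\mid z_k)\big)\le\mathcal I.\tag{2}$$

*Step 2. Regression error.* If $N<32\gamma\iota_N$, then $\beta^2\ge1/32$ and there is nothing to prove. Otherwise, let $X_k$ be the matrix with rows $\psi_k(z_k^l)^\top$. By Lemma 2 (Appendix C), $X_k^\top X_k\succeq\frac N{2\gamma}I$ for all $k$, with probability at least $1-\delta/16$.

Let $H_k$ be the projection onto the column space of $X_k$. Define vectors in $\mathbb R^N$ by
$$b_k^f(l)=(P_k^b-P_k)V_{k+1}^f(z_k^l),\qquad\xi_k^f(l)=V_{k+1}^f(x_{k+1}^l)-P_k^bV_{k+1}^f(z_k^l).$$
The backup parameter of $V_{k+1}^{\hat f}$ is feasible in the regression. Comparing its loss with that of $\hat\theta_k$ gives $\|X_ke_k^{\hat f}\|^2\le2\langle X_ke_k^{\hat f},b_k^{\hat f}+\xi_k^{\hat f}\rangle$. Hence
$$\|e_k^{\hat f}\|^2\le\frac{16\gamma}N\big(\|b_k^{\hat f}\|^2+\|H_k\xi_k^{\hat f}\|^2\big).\tag{3}$$

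*Step 3. Concentration.* Each of the following three bounds holds for all $f$ and $k$ with probability at least $1-\delta/8$.

First, $|b_k^f(l)|\le\tau_k(z_k^l)$, so Lemma 1 gives $\|b_k^f\|^2\le2N\mathbb E_b\tau_k^2+C\iota_N$.

Second, $\|H_k\xi_k^f\|^2\le C(d_k+d_{k+1})\iota_N$, where $d_{K+1}=0$. To see this, condition on $(z_k^l)_l$. For fixed $f$, the coordinates of $\xi_k^f$ are independent, centered and bounded by 1. Apply Hoeffding's inequality over a $\frac12$-net of the unit sphere in the range of $H_k$ and an $N^{-1/2}$-net of $\Theta_{k+1}$. Passing to the latter net changes $\xi_k^f$ by at most 2 in norm.

Third, $s_1$ has the same law offline and online. Hoeffding's inequality over an $N^{-1/2}$-net of $\Theta_1$ shows that the sample mean of $V_1^f(s_1)$ is within $C\sqrt{d_1\iota_N/N}$ of its expectation.

Sum (3) over $k$ and use (2). By Fact 1, $\|\hat w\|^2\le CK\gamma(\mathcal I+D\iota_N/N)$. ∎

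### A.2 Proof for the Regret Bound

Condition on the offline data and put $b=\|\hat w\|$. Since $g^{\hat f}\ge0$ and $g^{\hat f}(\hat\pi)=0$, Fact 1 gives $J^*\le\hat v+b$ and $|J(\hat\pi)-\hat v|\le b$. Thus
$$J^*-J(\hat\pi)\le2b,\qquad\hat v\le J^*+b.\tag{4}$$

Call $J^*-J(\pi)$ the *cost* of an episode played with $\pi$. Each policy is chosen before its episode starts, and the summands of $R(T)$ lie in $[0,1]$. By Lemma 1, with probability at least $1-e^{-\iota}$, every partial sum of the regret is at most twice the corresponding cost plus $\iota$. It therefore suffices to bound the cost. Since costs are nonnegative, we may analyze the steps before commitment as if they were never cut off at time $T$.

*Step 1. The good event.* Within a run, define
$$\varepsilon_i=\frac{p_i-J(\pi_i)}{\Delta_i},\qquad o_i=\frac{\langle\hat\phi_i,\hat w-w_i\rangle}{\Delta_i},\qquad\nu_i=\frac{J(\pi_i)-\tilde J_i}{\Delta_i}.$$
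Both $\varepsilon_i$ and $o_i$ are determined before $q_i$ is drawn. We require four properties in every run and round.

**(E1)** Every call $\mathrm{Measure}(\pi,\epsilon)$ is within $\epsilon$ of $J(\pi)$.

By Hoeffding's inequality, each call fails with probability at most $2e^{-\iota}$.

**(E2)** We have $\|\hat\phi_i-\phi(\pi_i)\|\le\omega/2$ and, for all $f\in\Theta$,
$$|\hat g_i^f-g^f(\pi_i)|\le\omega\big(g^f(\pi_i)+\Delta_i\big).$$

The first claim is Hoeffding's inequality in each coordinate, since $\sqrt{2D\iota/M}\le\omega/2$. For the second, cover each $\Theta_k$ at radius $\omega\Delta/(20K)$. For large $C_0$, the product net has at most $e^{D\iota}$ points, and it approximates every $G^f$ within $\omega\Delta/10$. At a net point, $G^f\in[0,K]$ has mean $g$ and variance at most $Kg$. With $m\ge M/\Delta_i$ samples, Bernstein's inequality gives, with failure probability at most $2e^{-2D\iota}$,
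$$|\hat g-g|\le\sqrt{\frac{4KD\iota g}m}+\frac{2KD\iota}m\le\frac\omega2g+\frac{4KD\iota}{\omega m}\le\frac\omega2(g+\Delta_i).$$
The approximation adds at most $\omega\Delta/2$.

**(E3)** For all $i$,
$$\sum_{j\le i}\mathbf 1\{q_j\varepsilon_j^2>\alpha\}\le\frac2\alpha\sum_{j\le i}\varepsilon_j^2+\iota,\tag{5}$$
$$\sum_{j\le i}\min\Big\{1,\frac{\varepsilon_j^2}{9\alpha}\Big\}\le2\sum_{j\le i}\mathbf 1\{q_j\varepsilon_j^2>9\alpha\}+2\iota+1,\tag{6}$$
and $\sum_{j\le i}q_j\le2n\iota$.

For every $x\ge0$, we have $\min\{1,x\}-1/n\le\Pr(q_jx>1)\le x$. Also $\mathbb Eq_j=1+\log n$. All three claims follow from Lemma 1, the last by applying it to $q_j/n$.

**(E4)** For all $i$, $\ -\sum_{j\le i}o_j\nu_j\le\frac18\sum_{j\le i}o_j^2+2\alpha$.

Given the past and $q_j$, the variable $\nu_j$ is centered and sub-Gaussian with variance proxy $\sigma^2=\alpha/(2\iota)$. Hence $\exp\big(-\sum_jo_j\nu_j/(4\sigma^2)-\sum_jo_j^2/(32\sigma^2)\big)$ is a supermartingale. By Ville's inequality, (E4) fails with probability at most $e^{-\iota}$.

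There are at most $\iota$ runs and $n$ rounds per run. The total failure probability is at most $CD^2\iota^3e^{-\iota}\le\delta/4$. From now on we assume (E1)–(E4).

Two consequences of (E1) will be used. First, if $\mathrm{Gauge}(\pi,v)$ returns $\epsilon$, then
$$\tfrac34\epsilon\le v-J(\pi)\le\tfrac52\epsilon\quad\text{if }\epsilon>0,\qquad v-J(\pi)\le\tfrac54\Delta\quad\text{if }\epsilon=0.\tag{7}$$
The upper bound $\frac52\epsilon$ holds at every level that is reached, because either the preceding level did not return or $\epsilon=1$. If $v\ge J^*$, the call therefore costs at most $C\iota/\Delta$. Second,
$$q_i\varepsilon_i^2>9\alpha\ \Longrightarrow\ \text{round }i\text{ is flagged}\ \Longrightarrow\ q_i\varepsilon_i^2>\alpha.\tag{8}$$

*Step 2. The recorded values are accurate, whatever the confounding.* Suppose round $i$ reaches step 7. We claim that
$$\sum_{j\le i}\frac{(y_j-J(\pi_j))^2}{\Delta_j^2}\le\frac14.\tag{9}$$
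The interval in step 7 contains $J(\pi_j)$, so $|y_j-J(\pi_j)|\le\min\{\Delta_j|\varepsilon_j|,2r_j\}$.

If $\kappa=n$, the sum in (9) is at most $4\alpha$. If $\kappa<n$, there have been at most $2\iota$ flags. By (6) and (8), the sum is then at most
$$\sum_{j\le i}\min\{\varepsilon_j^2,4\alpha\}\le9\alpha(6\iota+1)\le\tfrac14.$$

*Step 3. Optimism.* For a sequence $(t_j)$, write $\|t\|_i^2=\sum_{j\le i}t_j^2/\Delta_j^2$. Suppose round $i$ reaches step 7, and let $h=(f,v)\in\mathcal H_i$. Put $E_j=\mathcal E(h,\pi_j)$ and $\hat E_j=v-\hat g_j^f-y_j$.

The sets $\mathcal H_j$ are nested, so $v\le v_j$ for $j\le i$. By (7),
$$g^f(\pi_j)=v-J(\pi_j)-E_j\le\tfrac52\Delta_j+|E_j|.$$
Now (E2) and (9) give
$$\|\hat E-E\|_i\le\omega\|E\|_i+\tfrac72\omega\sqrt n+\tfrac12\le\tfrac1{12}\|E\|_i+1.$$
For $h^*$ we have $E=0$. By induction, $h^*$ is never eliminated, and $v_i\ge J^*$ in every round. For $h\in\mathcal H_{i+1}$ we have $\|\hat E\|_i\le1$, and hence
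$$\sum_{j\le i}\frac{\mathcal E(h,\pi_j)^2}{\Delta_j^2}\le9.\tag{10}$$

*Step 4. Every run commits or aborts.* Suppose instead that all $n$ rounds reach step 7. Put $\chi_i=\phi(\pi_i)/\Delta_i$ and $\Lambda_i=I/(10KD)+\sum_{j<i}\chi_j\chi_j^\top$.

Fact 1 and (10) give $(w^{h_i})^\top\Lambda_iw^{h_i}\le10$. Fact 1 and (7) give $\langle\chi_i,w^{h_i}\rangle\ge3/4$. By Cauchy–Schwarz, $\chi_i^\top\Lambda_i^{-1}\chi_i\ge1/18$. Since $\|\chi_i\|^2\le T$,
$$(19/18)^n\le\frac{\det\Lambda_{n+1}}{\det\Lambda_1}\le(1+10KDnT)^{D+1}.$$
For large $C_0$, this contradicts $D\iota\le n<2D\iota$.

*Step 5. A run with $\kappa\ge nb^2/(\alpha\Delta^2)$ does not abort.* Since $\kappa\le n$, the hypothesis implies $b\le\Delta$. By Fact 1, $\varepsilon_i=o_i+\xi_i$, where
$$\Delta_i\xi_i=g^{\hat f}(\pi_i)-\hat g_i^{\hat f}+\langle\phi(\pi_i)-\hat\phi_i,\hat w\rangle.$$
Optimism, (4) and (7) give $g^{\hat f}(\pi_i)\le\hat v-J(\pi_i)+b\le\frac92\Delta_i$. By (E2), $|\xi_i|\le6\omega$, and so $\sum_i\xi_i^2\le\alpha$.

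Put $A_i=\|\hat w-w_i\|^2/\Delta^2$. Since $\|\hat\phi_i\|\le1$ and $\Delta\le\Delta_i$, the update in step 7 gives
$$A_{i+1}\le A_i-2\eta o_i(o_i+\xi_i+\nu_i)+3\eta^2(o_i^2+\xi_i^2+\nu_i^2).$$
In a round that might abort, define $w_{i+1}$ by the same formula. Summing up to any round that reaches step 6,
$$2\sum o_j^2\le\frac{A_1}\eta-2\sum o_j\xi_j-2\sum o_j\nu_j+3\eta\sum(o_j^2+\xi_j^2+\nu_j^2).$$
We bound the four terms on the right.

- The hypothesis on $\kappa$ gives $A_1/\eta\le6\alpha$.
- Young's inequality gives $-2\sum o_j\xi_j\le\frac14\sum o_j^2+4\alpha$.
- (E4) gives $-2\sum o_j\nu_j\le\frac14\sum o_j^2+4\alpha$.
- Since $\eta=\kappa/(6n)\le\frac16$ and $\nu_j^2\le\alpha/\kappa$, the last term is at most $\frac12\sum o_j^2+\alpha$.

Thus $\sum o_j^2\le15\alpha$ and $\sum\varepsilon_j^2\le32\alpha$. By (5) and (8), there are at most $64+\iota\le2\iota$ flags, so the run does not abort.

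*Step 6. Cost before commitment.* By optimism and (7), each episode in steps 3 and 5 costs at most $\frac52\Delta_i$. A run therefore costs at most
$$C\sum_{i}\Big(\frac\iota\Delta+M+\frac{\iota(\kappa+q_i)}{\alpha\Delta}\Big)\le C\Big(\frac{D\iota^3(\kappa+\iota)}\Delta+KD^3\iota^4\Big).\tag{11}$$
By Steps 4 and 5, the algorithm commits in a run with
$$\kappa\le1+\min\Big\{n,\frac{2nb^2}{\alpha\Delta^2}\Big\}\le1+CD\iota^2\min\Big\{1,\frac{b^2}{\Delta^2}\Big\}.$$
The values of $\kappa$ double, and there are at most $\iota$ runs. The total cost before commitment is thus at most
$$C\iota^5\Big(\frac D\Delta+\frac{D^2}\Delta\min\Big\{1,\frac{b^2}{\Delta^2}\Big\}+KD^3\Big).\tag{12}$$

*Step 7. Cost after commitment.* At commitment, $J^*\le v_i\le J(\pi_i)+\frac54\Delta$.

If $\hat\pi$ is chosen, (4) and (7) bound its cost by $\min\{2b,10\Delta\}$. Otherwise the last call to Gauge returned at least $8\Delta$, so $v_i-J(\hat\pi)\ge6\Delta$. Then $2b\ge J^*-J(\hat\pi)\ge\frac{19}4\Delta$, and $\pi_i$ costs at most $\frac54\Delta$. In both cases each remaining episode costs at most $10\min\{\Delta,b\}$.

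*Step 8. Conclusion.* In Theorem 1 we have $D^2/\Delta\le T\Delta$, so the middle term of (12) is at most $T\min\{\Delta,b\}$. Since $\Delta\le1$, Proposition 1 gives $\min\{\Delta,b\}\le C\min\{\Delta,\beta\}$. The failure probabilities sum to at most $\delta$. Substituting $\rho\le T\Delta<2\rho$ completes the proof. ∎

*Proof of Corollary 1.* Steps 1–5, the bound (11) and Step 7 used only $\Delta\ge T^{-1/2}$. With the cap on $\kappa$, the middle term of (12) may be replaced by $S=\min\{T\Delta,\ D^2b^2/\Delta^3\}$.

If the online algorithm is started, then a run with $\kappa>T\Delta^2/(2D)$ has aborted. Step 5 then gives $T\Delta\le C\iota^2D^2b^2/\Delta^3$, so that algorithm contributes at most $\rho\le C\iota^2S$.

A minimum is at most the geometric mean, so $S\le\min\{2\rho,\ (D\sqrt T/\rho)\,Tb\}$. Add the cost from Step 7. If $b\le1$, Proposition 1 gives $b\le C\beta$. If $b>1$, it gives $\rho\le T\le CT\beta$. The claim follows in both cases. ∎

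## B PROOF FOR SECTION 4

### B.1 Proof for the Sensitivity Model

Fix $(x,u)$ and let $r(a)=\pi_{b,k}(a\mid x,u)/\pi_{b,k}(a\mid x)$. The odds bound implies $r\in[1/\Gamma,\Gamma]$, and $r$ has mean 1 under $\pi_{b,k}(\cdot\mid x)$. Bounding the convex function $r\log r$ by its chord gives
$$\mathbb E[r\log r]\le\frac{\Gamma-1}{\Gamma+1}\log\Gamma\le\frac12\log^2\Gamma.$$
Average over $(x,u)$, sum over $k$ and apply (1). ∎

### B.2 Proof for the Lower Bounds

The notation here is local. Put
$$L=\lfloor K/2\rfloor,\quad K_0=K-L,\quad m=d-3,\quad\lambda=\frac1{2L},\quad r^2=\frac{48Lm}\gamma\le1.$$
The gap $\Delta\le1/16$ is chosen later.

*Step 1. The environments.* The first $K_0$ stages have one state, actions $\pm1$ and the scalar feature 1. The last $L$ stages, indexed by $j$, have three states, (main, good, bad), and start from the uniform distribution.

At these stages each state-action pair has a probability vector $\mathbf p$ on the three states and a vector $y$ in the unit ball of $\mathbb R^m$. Its feature is $(\mathbf p,y)/\sqrt2$. Its interventional transition law is
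$$\mathbf p+\langle\vartheta_j,y\rangle\,(0,1,-1).$$
The state drawn after the last stage gives $Y=\frac12,1,0$, respectively. Good and bad are absorbing, with $y=0$ for every action. At main there are three kinds of action:

- *waiting*, with $\mathbf p=(1,0,0)$ and $y=0$;
- *probes* $\xi\in\Xi$, with $\mathbf p=(0,\frac14,\frac34)$ and $y=r\xi$;
- *treatments*, given in the table, where $\mathbf e_i$ are the basis vectors.

| | Treatment $\mathbf p$ | Treatment $y$ | $\Xi$ | Parameters |
|---|---|---|---|---|
| (a) | $(0,\frac12-\Delta,\frac12+\Delta)$ | $\{\mathbf e_i\}$ | $\{\pm m^{-1/2}\}^m$ | $\vartheta=0$, or a single entry $\vartheta_{ji}=2\Delta$ |
| (b) | $(1-\lambda,\frac\lambda2,\frac\lambda2)$ | $\{\pm m^{-1/2}\}^m$ | $\{\pm\mathbf e_i\}$ | $\vartheta_{ji}=\sigma_{ji}\Delta/\sqrt m$, $\sigma_{ji}=\pm1$ |

In family (b) we require $\Delta\le\lambda/4$. In both families, the probe signal $x=\langle\vartheta_j,r\xi\rangle$ satisfies
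$$|x|\le2r\Delta/\sqrt m\le\min\big\{\tfrac18,\ 14\Delta\sqrt{L/\gamma}\big\}.\tag{13}$$

Features depend only on the current state and action. Every value function in the class of [A] is therefore a $[0,1]$-valued function of the current state. In the last $L$ stages its backup is linear, with squared parameter norm at most $2(3+\|\vartheta_j\|^2)\le7\le d$. The same holds for the mean outcome. In the first $K_0$ stages the backup is a constant in $[0,1]$. Thus Assumption 1 of [A] holds.

In each of the last $L$ stages, the behavior policy acts independently of everything else. It chooses a uniform probe with probability $\lambda$ and otherwise waits. For positivity, this choice is replaced by a uniform action with probability $1/(100NK)$. With probability at least $0.99$, no replacement occurs in the whole dataset.

In a trajectory without replacement, the pairs (main, wait) and (main, probe) have probabilities at least $1/6$ and $\lambda/6$ at each stage. Good and bad each have probability at least $1/3$. Also $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I/m$. Such trajectories have probability at least $1/2$, so the feature second moment is at least $\min\{1/24,\ r^2/(48Lm)\}\,I=I/\gamma$.

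In the *plain* version of an instance, the first $K_0$ behavior actions are uniform and there is no confounder. This version lies in $\mathfrak M(1)$.

*Step 2. A persistent confounder that hides $\vartheta$.* Let $\Gamma>1$. Take $U$ uniform on $\{(\pm1,0),(0,\pm1)\}$, and put $\epsilon=\frac14\min\{\log\Gamma,K_0^{-1/2}\}$. Define a planar walk by
$$Z_0=0,\qquad Z_k=Z_{k-1}+\epsilon a_kv_k,$$
where $v_k$ is a unit vector orthogonal to $Z_{k-1}$ and determined by the earlier actions. For every action sequence, $\|Z_{K_0}\|=\mu:=\epsilon\sqrt{K_0}\le\frac14$.

For $k\le K_0$, let
$$\pi_{b,k}(a_k\mid x_k,u)=\frac12\cdot\frac{1+\langle Z_k,u\rangle}{1+\langle Z_{k-1},u\rangle}.$$
This has the form $\frac12(1+a_kt)$ with $|t|\le4\epsilon/3\le1/3$. The product telescopes to $\Pr(\bar a_k,u)=2^{-k}(1+\langle Z_k,u\rangle)/4$. Hence the observed actions are uniform, and the log odds ratio is at most $3|t|\le\log\Gamma$ in absolute value. Furthermore,
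$$\mathbb E_b\big[\langle U,Z_{K_0}\rangle\mid\bar a_{K_0}\big]=\mu^2/2.$$

In the *hidden* version, a probe at main leads to good with probability
$$\tfrac14+x\big(1-2\langle U,Z_{K_0}\rangle/\mu^2\big),$$
and otherwise to bad. This is a valid probability when $|x|\le\mu/12$. By (13) and $L\le\min\{K_0,\gamma\}$, it suffices that
$$\Delta\le c\min\{1,\sqrt\gamma\log\Gamma\}.\tag{14}$$

No other transition uses $U$, and a trajectory has at most one probe at main. Under intervention, $U$ is still uniform at the probe, so the success probability is $\frac14+x$, as Step 1 requires. Under the behavior policy it is $\frac14$.

The hidden version therefore lies in $\mathfrak M(\Gamma)$. Given no replacement, its offline law equals that of the plain version with $\vartheta=0$.

For two instances, the total variation between the laws of all data is bounded by the triangle inequality and Pinsker's inequality:
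$$\mathrm{TV}\le0.01+\sqrt{\mathrm{KL}_{\rm off}/2}+\sqrt{\mathrm{KL}_{\rm on}/2}.\tag{15}$$
Here $\mathrm{KL}_{\rm off}$ compares the offline laws given no replacement. The term $\mathrm{KL}_{\rm on}$ is the expected sum, under the first instance, of the divergences between the online transition laws.

*Step 3. Part (a).* The claim is trivial if $\Gamma=1$. Otherwise take $\Delta=c\min\{1,Lm/B,\sqrt\gamma\log\Gamma\}$. Compare the plain instance with $\vartheta=0$ to the $Lm$ hidden instances indexed by $(j,i)$.

Under $\vartheta=0$, a treatment at main costs $\Delta$ and a probe at main costs $\frac14$. Their expected numbers are thus at most $B/\Delta$ and $4B$. Instance $(j,i)$ changes only treatment $i$ at stage $j$ and the probes at stage $j$. By (13), the average of $\mathrm{KL}_{\rm on}$ over $(j,i)$ is at most
$$\frac B{\Delta Lm}\,C\Delta^2+\frac{4B}L\cdot\frac{C\Delta^2}m\le\frac{CB\Delta}{Lm}.$$
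Also $\mathrm{KL}_{\rm off}=0$. For small $c$, (15) and Jensen's inequality bound the average TV by $1/24$.

Let $n_{ji}$ count the episodes that use treatment $i$ at main in stage $j$. Under $\vartheta=0$, the average of $\mathbb En_{ji}$ is at most $T/(3Lm)\le T/12$. On instance $(j,i)$, this treatment is the only way to obtain more than $\frac12$ from main, so the expected regret is at least $\Delta(T/3-\mathbb E_{ji}n_{ji})$. Its average over $(j,i)$ is at least
$$T\Delta\big(\tfrac13-\tfrac1{12}-\tfrac1{24}\big)\ge T\Delta/5.$$
Since $Lm\ge c\,dK$, this proves (a).

*Step 4. Part (b).* Take $\Delta=c\min\{1/L,\ m/\sqrt{LT},\ X\}$. We use either the plain versions with $X=\sqrt{\gamma m/N}$, or the hidden versions with $X=\sqrt\gamma\log\Gamma$, whichever gives the larger $X$. In the hidden case (14) holds.

Fix $\sigma$ and flip its entry $(j,i)$. The treatment probabilities at stage $j$ that change do so by $2\Delta/m$ and are at least $\lambda/4$. This contributes at most $CL\Delta^2/m^2$ per episode to the divergence. A probe $\pm\mathbf e_i$ at stage $j$ contributes at most $CL\Delta^2/\gamma$, and each trajectory has at most one probe at main. Averaging over $(j,i)$ gives
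$$\mathrm{KL}_{\rm on}\le\frac{CTL\Delta^2}{m^2},\qquad\mathrm{KL}_{\rm off}\le\frac{CN\Delta^2}{\gamma m}\ \text{(plain)},\qquad\mathrm{KL}_{\rm off}=0\ \text{(hidden)}.$$
For small $c$, the average TV is again at most $1/24$.

Backward induction gives $V_j^*(\mathrm{main})=\frac12+\Delta\sum_{l=0}^{L-j}(1-\lambda)^l$. The gap $V_j^*-Q_j^*$ at main is at least $\Delta/2$ for waiting and at least $1/8$ for a probe. For a treatment, it is $2\Delta/m$ times the number of wrong signs.

Let $F_{tji}^\sigma$ be the event that episode $t$ is at main in stage $j$ and does not choose a treatment whose $i$-th sign is $\sigma_{ji}$. Expected regret is the expected sum of the gaps, so
$$\mathbb E_\sigma R(T)\ge\frac\Delta{2m}\sum_{t,j,i}\Pr\nolimits_\sigma(F_{tji}^\sigma).\tag{16}$$

If some instance has more than $T/12$ expected probes at main, its regret is at least $T/96$ and we are done. Otherwise, on every instance and at every stage, the expected number of visits to main is at least $\frac T3(1-L\lambda)-\frac T{12}=\frac T{12}$.

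If $\sigma'$ differs from $\sigma$ only at $(j,i)$, then $F_{tji}^\sigma\cup F_{tji}^{\sigma'}$ is the event of such a visit. Hence
$$\sum_t\big[\Pr\nolimits_\sigma(F_{tji}^\sigma)+\Pr\nolimits_{\sigma'}(F_{tji}^{\sigma'})\big]\ge\frac T{12}-T\cdot\mathrm{TV}.$$
Averaging (16) over $\sigma$ now gives regret at least $TL\Delta/96$. Substituting $\Delta$, with $L\ge K/3$ and $m\ge d/2$, proves (b). ∎

## C AUXILIARY RESULTS

**Lemma 1.** Let $X_j\in[0,1]$ be adapted, with conditional means $m_j$, and let $t>0$. Each of the following holds for all $i$ simultaneously with probability at least $1-e^{-t}$:
$$\sum_{j\le i}X_j\le2\sum_{j\le i}m_j+t,\qquad\sum_{j\le i}m_j\le2\sum_{j\le i}X_j+2t.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_j(X_j-2m_j)$ and $\exp\sum_j(m_j/2-X_j)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 2** (a case of Tropp, 2015, Theorem 5.1.1). Let $\psi^1,\dots,\psi^N\in\mathbb R^p$ be i.i.d., with $\|\psi^l\|\le1$ and $\mathbb E\psi^l(\psi^l)^\top\succeq I/\gamma$. Then $\sum_l\psi^l(\psi^l)^\top\succeq\frac N{2\gamma}I$ with probability at least $1-pe^{-N/(8\gamma)}$.
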